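\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\Cu}{\overline{C}}
\newcommand{\Cl}{\underline{C}}
\newcommand{\Hc}{H_{\mathrm{cor}}}
\newcommand{\Hi}{H_{\mathrm{ind}}}

\begin{document}

\title{The Worst-Case Capacity Gap of Deterministic Relay Networks with State Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of a deterministic relay network whose state is known at the destinations lies between a rate achieved by independent inputs and the cut-set bound. The largest ratio between the two is studied for input alphabets of size at most $q$. If every node has at most $\Delta$ input neighbors, independent inputs with time sharing are shown to achieve the cut-set bound within a factor $\Delta 2^{\Delta}\log q$, whatever the number of nodes. An \emph{exponential} dependence on $\Delta$ is unavoidable, even with binary inputs and one destination, and for $q\ge 2^\Delta$ the factor is optimal up to a polynomial in $\Delta$. The state is responsible: with one destination and \emph{no state}, a factor $5\Delta^3\log q$ suffices. For networks with $N$ nodes and one destination, the worst-case ratio is $\Theta(N^{3/2}\log q)$. Each example comes in two versions with identical cut values, one meeting the upper bound on capacity and the other the lower bound.
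\end{abstract}

\section{Introduction}
The max-flow min-cut theorem for network coding \cite{Ahlswede00} has been carried over to several models of wireless networks. These include deterministic networks without interference \cite{Ratnakar06}, erasure networks \cite{Dana06}, and linear finite field networks \cite{Avestimehr11}. In \cite{Lim09}, Lim, Kim, and Chung placed these models in one framework, where each node observes a function of its neighbors' signals and of a random state known at the destinations. They showed that the cut-set expression is achievable under every \emph{product} input distribution. Noisy network coding \cite{Lim11} recovers this rate and adds time sharing. The cut-set bound allows \emph{arbitrary} input distributions, so the two bounds can differ when the interference is nonlinear.

Both kinds of bound have since been improved. Distributed decode--forward \cite{Lim17} lets the relays use correlated inputs, and Noorzad \emph{et al.} \cite{Noorzad14} gave two-user deterministic channels with large alphabets on which cooperation brings a large gain. The cut-set bound is loose for modulo-sum relay channels \cite{Aleksic09} and for some diamond networks \cite{Bidokhti16}, and stronger converses are known for one or two relays \cite{ElGamal22,Gunduz26}. Worst-case gaps for large networks have been studied mainly in the Gaussian case. There the additive gap to the cut-set bound is linear in the number of nodes \cite{Lim11,Courtade15,Wu18}, and the ratio is at most quadratic in the maximum degree \cite{Avestimehr11}. To our knowledge, the worst-case ratio has not been determined for the model of \cite{Lim09}, and no bound independent of the network size was available.

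In this paper, we determine how much either bound of \cite{Lim09} can be improved in the worst case. In terms of the in-degree $\Delta$ and the alphabet size $q$, the answer is a factor $2^{\Theta(\Delta)}\log q$, and the base of the exponential tends to $2$ as $q$ grows. This is in contrast with Gaussian networks, and also with unicast deterministic networks without state, for which we prove a polynomial bound. For unicast networks with $N$ nodes, the answer is a factor $\Theta(N^{3/2}\log q)$.

\section{Problem Statement and Preliminaries}
Logarithms are to base $2$, $h(\cdot)$ is the binary entropy function, and $[k]=\{1,\ldots,k\}$. We write $X_{\mc A}=(X_a:a\in\mc A)$, and $X_{-u}$ for all coordinates of $X$ except $X_u$.

We use the model of \cite{Lim09}. A network is a directed graph, possibly with cycles, on a set $\mc V$ of $N$ nodes. Node $1$ is the source, $\mc D$ is the set of destinations, and the other nodes are relays. Node $u$ sends $X_u\in\mc X_u$, where $|\mc X_u|\le q$, and node $v$ receives
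\begin{align*}
Y_v=f_v(X_{\mc N_v},S).
\end{align*}
Here $\mc N_v$ is the set of input neighbors of $v$, and $|\mc N_v|\le\Delta$. The state $S$ has a finite alphabet, is i.i.d.\ over time, and is independent of the message. Each relay sends a function of its past observations. Destinations do not transmit, and each decodes the message from $(Y_d^n,S^n)$. The capacity $C$ is the supremum of rates achievable with vanishing error probability. A network is \emph{unicast} if $|\mc D|=1$, and is \emph{without state} if $S$ is constant. It is \emph{layered} if all paths from the source to a given node have the same length.

A cut is a set $\mc U\subset\mc V$ that contains the source and omits some destination. Its value under an input pmf $p$ is
\begin{align*}
\Gamma_p(\mc U)=H(Y_{\mc U^c}|X_{\mc U^c},S),
\end{align*}
where $X\sim p$ is independent of $S$. We abbreviate $f_v(x_{\mc N_v},s)$ as $f_v(x,s)$ and put $F_{\mc U,s}(x)=(f_v(x,s):v\in\mc U^c)$. The letter $\mu$ always denotes a product pmf. Define
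\begin{align*}
\Cu=\max_p\min_{\mc U}\Gamma_p(\mc U),\qquad
\Cl=\max\min_{\mc U}E[\Gamma_\mu(\mc U)],
\end{align*}
where the second maximum is over all random choices of $\mu$. By Carath\'eodory's theorem, finitely many values of $\mu$ suffice. It is known that
\begin{align}
\Cl\le C\le\Cu. \label{eq:known}
\end{align}
The upper bound is the cut-set bound. The lower bound is \cite[Theorem 1]{Lim09} with time sharing; see \cite[Corollary 1]{Lim11}.

We say that a class of networks has \emph{gap at least $\rho$} if, for every $\rho'\in(0,\rho)$, it contains two layered unicast networks such that
\begin{enumerate}
\item they have the same graph, the same input alphabets, and the same $\Gamma_p(\mc U)$ for all $p$ and $\mc U$;
\item their common bounds satisfy $\Cu\ge\rho'\Cl>0$;
\item one has $C=\Cu$ and the other has $C=\Cl$.
\end{enumerate}
The suprema of $C/\Cl$ and of $\Cu/C$ over such a class are both at least $\rho$. Below, $c$ denotes a positive absolute constant.

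\section{Main results}
\subsection{Networks of bounded in-degree}
\begin{theorem}\label{th:degree}
Let $\Delta\ge2$ and $q\ge2$. Every network with in-degree at most $\Delta$ and input alphabets of size at most $q$ satisfies
\begin{align}
\Cu\le \Delta2^{\Delta}(\log q)\,\Cl, \label{eq:degup}
\end{align}
for any number of nodes and destinations. This class of networks has gap at least $c\,2^{\Delta/20}\log q$. If $q\ge256$, it has gap at least
\begin{align}
\Delta^{-7}\,2^{(1-h(1/\log q))\Delta}\log q. \label{eq:deglow}
\end{align}
\end{theorem}

\begin{remark}
Let $\Delta\ge11$ and $q\ge2^\Delta$. Since $\Delta h(1/\Delta)\le\log(e\Delta)$, the gap (\ref{eq:deglow}) is at least $2^\Delta(\log q)/(e\Delta^{8})$. The proof then gives two networks with identical cut values, one of capacity at least $(\log q)/(3\Delta)$ and the other of capacity at most $2\Delta^72^{-\Delta}$. Hence no lower bound on $C$ computed from the graph and the cut values improves the guarantee (\ref{eq:degup}) by more than a polynomial in $\Delta$.
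\end{remark}

For unicast networks, the exponential factor is due to the state.

\begin{theorem}\label{th:nostate}
Every unicast network without state satisfies
\begin{align*}
\Cu\le \min\{5\Delta^3,\,2N\}(\log q)\,\Cl.
\end{align*}
\end{theorem}

\begin{remark}
The examples for Theorem \ref{th:degree} are very large and use a state shared by many nodes. We do not know whether states that are independent across nodes can give an exponential gap. We also leave open the exact base of the exponential for fixed $q$.
\end{remark}

\subsection{Networks of bounded size}
\begin{theorem}\label{th:size}
Let $N\ge4$ and $q\ge2$. Every unicast network with at most $N$ nodes and input alphabets of size at most $q$ satisfies
\begin{align}
\Cu\le 4N^{3/2}(\log q)\,\Cl. \label{eq:sizeup}
\end{align}
This class of networks has gap at least $cN^{3/2}\log q$.
\end{theorem}

Section \ref{sec:layered} constructs the examples for Theorems \ref{th:degree} and \ref{th:size}. Section \ref{sec:arbitrary}, which does not depend on them, proves (\ref{eq:degup}), (\ref{eq:sizeup}), and Theorem \ref{th:nostate}. Both sections use the following consequence of the chain rule.

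\begin{lemma}\label{lem:chain}
Let $Z$ have independent coordinates. For any function $g$ and any set $\mc B$ of coordinates,
\begin{align}
H(g(Z)|Z_{\mc B})\le\sum_{u\notin\mc B}H(g(Z)|Z_{-u}). \label{eq:chainup}
\end{align}
If $Z$ is a network input, then for any $\mc U$ and $s$,
\begin{align}
H(F_{\mc U,s}(Z)|Z_{\mc U^c})\ge\frac1\Delta\sum_{u\in\mc U}\max_{v\in\mc U^c}H(f_v(Z,s)|Z_{-u}). \label{eq:chainlow}
\end{align}
\end{lemma}
\begin{IEEEproof}
Order the coordinates outside $\mc B$, and let $\mc A(u)$ consist of $\mc B$ and the predecessors of $u$. Then
\[
H(g(Z)|Z_{\mc B})=\sum_{u\notin \mc B} I(Z_u;g(Z),Z_{\mc A(u)}).
\]
Replacing $Z_{\mc A(u)}$ by $Z_{-u}$ gives (\ref{eq:chainup}). For (\ref{eq:chainlow}), take $g=F_{\mc U,s}$, $\mc B=\mc U^c$, and a uniformly random order. Fix $v\in\mc U^c$ and $u\in\mc U\cap\mc N_v$. With probability at least $1/\Delta$ we have $\mc N_v\setminus\{u\}\subseteq\mc A(u)$, and then the term of $u$ is at least $H(f_v(Z,s)|Z_{-u})$. For $u\notin\mc N_v$ this entropy is zero.
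\end{IEEEproof}

\section{Proof of the Gaps Using Layered Networks}\label{sec:layered}
We first reduce the problem to the design of a single hop, and illustrate the reduction on a diamond network. We then design the hops needed for the two theorems.

\subsection{From one hop to a pair of networks}
A \emph{$(k,\Delta)$-hop} consists of transmitters with alphabet $[q]$, receivers that each have $\Delta$ transmitters as neighbors, and a state $S$. In each state at most $k$ receivers are active, and the others observe a symbol $*$. An active receiver observes a state-dependent function of its $\Delta$ inputs. We label the values of this function, separately for each state, by elements of $[q]^\Delta$. Let $Y$ be the vector of all observations. Let $\Hc$ and $\Hi$ be the maxima of $H(Y|S)$ over all input pmfs and over product pmfs, respectively.

\begin{lemma}\label{lem:embed}
Every $(k,\Delta)$-hop with $\Delta\ge2$ can be embedded in a layered unicast network with in-degree at most $\Delta$, input alphabets of size at most $q$, and
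\begin{align*}
C=\Cu=\frac{\Hc}{2k\Delta},\qquad \Cl\le\frac{\Hi}{2k\Delta}.
\end{align*}
If the hop has one receiver, the source is the only node added.
\end{lemma}
\begin{IEEEproof}
Let $\epsilon=1/(2k\Delta)$. Add to the state an independent switch that, with probability $1-\epsilon$, makes all receivers inactive. Add a source that every transmitter observes noiselessly. If there is one receiver, it is the destination. Otherwise, join the receivers to a new destination by a tree of in-degree at most two, with all leaves at the same depth. Each added tree node observes its children's inputs noiselessly.

Consider the cut formed by the source and the transmitters. The observations of the added tree nodes are functions of $X_{\mc U^c}$. Hence $\Cu\le\epsilon\Hc$ and $\Cl\le\epsilon\Hi$.

Now let $R<\epsilon\Hc$, and note that $\epsilon\Hc\le\frac12\log q$. In one block of length $n$, the source gives a message of $nR$ bits to all transmitters. The channel from the transmitters' joint input to the receivers' observations and the state has capacity $\epsilon\Hc$. In the next block, the transmitters send the components of a codeword from a good code for this channel.

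It remains to convey the observations. Receiver $v$ is active with probability $\epsilon\pi_v$, where $\sum_v\pi_v\le k$. Reserve $\Delta\lceil 3n\epsilon\pi_v/2\rceil$ time slots per block for $v$. The total is at most $3n/4+O(1)$, so these sets of slots can be disjoint. In its slots, $v$ sends its observations other than $*$ in order, and the tree forwards them. By the law of large numbers, the slots suffice with probability tending to one. The destination reads the activity times from the state, recovers all observations, and decodes. Pipelining many messages gives $C\ge\epsilon\Hc$.
\end{IEEEproof}

The second network of each pair comes from a one-time pad. This elementary device is in the spirit of \cite{Aleksic09}, where the relay's observation is independent of the message, and of oblivious relaying \cite{Sanderovich08}.

\begin{lemma}\label{lem:pad}
For every network there is another with the same graph, input alphabets, and cut values, for which $C=\Cl$.
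\end{lemma}
\begin{IEEEproof}
Identify the output alphabet of each relay $v$ with a cyclic group, and replace $Y_v$ by $Y_v+S'_v$. The pads $S'_v$ are independent and uniform, and are appended to the state. The cut values are unchanged because they are conditioned on the state.

Consider any code with message $M$. Given $M$ and the entire past, the relays' observations at time $i$ are independent and uniform. Thus $M$ and the observation sequences of the different relays are mutually independent. The inputs at time $i$ therefore have a product pmf $\mu_i$. The state $S_i$ is independent of $M$ and the past, and $X_{\mc U^c,i}$ is a function of $Y_{\mc U^c}^{i-1}$. By Fano's inequality, every cut satisfies
\begin{align*}
nR-o(n)\le I(M;Y^n_{\mc U^c},S^n)\le\sum_{i=1}^n\Gamma_{\mu_i}(\mc U).
\end{align*}
Taking $\mu=\mu_i$ with $i$ uniform gives $R\le\Cl$.
\end{IEEEproof}

By Lemmas \ref{lem:embed} and \ref{lem:pad}, a hop with $\Hc>0$ gives a gap of at least $\Hc/\Hi$. Positivity of $\Cl$ follows from (\ref{eq:degup}).

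\begin{example}[Diamond network]\label{ex:diamond}
Take two transmitters $a,b$ and one receiver, which observes $X_a$ if $X_a=X_b$ and an erasure otherwise (compare \cite{Noorzad14}). Then $\Hc\ge\log q$, while $\Hi\le2$ by (\ref{eq:chainup}). This gives gap at least $\frac12\log q$ with $N=4$ and $\Delta=2$. It implies (\ref{eq:deglow}) for $\Delta\le10$. With $c$ small enough, it also implies the other two gap claims for any bounded range of $\Delta$ or $N$.
\end{example}

\subsection{The gap in Theorem \ref{th:degree}}
The construction has two steps. We first find a function of $\Delta$ inputs with an exponential gap in \emph{conditional} entropy, given a random half of the inputs. We then let many receivers share this half, which makes its entropy negligible.

\begin{lemma}\label{lem:list}
Let $\Delta\ge11$, $q\ge256$, and $\gamma=1/\log q$. There are a random set $\mc B\subset[\Delta]$, functions $g_{\mc B}$ on $[q]^\Delta$, and a pmf $p$ on $[q]^\Delta$ such that, for inputs independent of $\mc B$,
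\begin{align}
H(g_{\mc B}(X)|X_{\mc B},\mc B)&\ge\alpha\quad\text{for }X\sim p,\label{eq:alpha}\\
H(g_{\mc B}(Z)|Z_{\mc B},\mc B)&\le\beta\quad\text{for every product }Z,\label{eq:beta}
\end{align}
where $\alpha=\log q$ and $\beta=\Delta^72^{-(1-h(\gamma))\Delta}$.
\end{lemma}
\begin{IEEEproof}
Put
\[
b=\lfloor\Delta/2\rfloor,\quad \tau=b+3+\lceil\gamma\Delta\rceil,\quad L=\Delta q^{b+1}.
\]
Since $\gamma\le1/8$, we have $\tau<5\Delta/8+4\le\Delta$.

\emph{Codebook generation:} We use the usual random construction of list decodable codes \cite{Elias91}. Draw $w_1,\ldots,w_L$ independently and uniformly from $[q]^\Delta$. A fixed word agrees with $w_j$ in at least $\tau$ positions with probability at most $2^\Delta q^{-\tau}\le q^{-b-3}$. The probability that some word does so for $\Delta$ different indices $j$ is at most
\[
q^\Delta\binom{L}{\Delta}q^{-(b+3)\Delta}\le(e/q)^\Delta<1.
\]
Fix a codebook for which no word does so.

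\emph{The functions:} Let $\mc B$ be a uniformly random $b$-subset of $[\Delta]$. Let $g_{\mc B}(x)$ be the set of indices $j$ such that $w_j$ agrees with $x$ on all of $\mc B$, and in more than $\tau$ positions in total. This set has fewer than $\Delta$ elements.

\emph{Correlated inputs:} Let $X=w_J$ with $J$ uniform on $[L]$. Since $J\in g_{\mc B}(X)$,
\[
H(g_{\mc B}(X)|\mc B)\ge\log L-\log\Delta=(b+1)\log q.
\]
Conditioning on $X_{\mc B}$ removes at most $b\log q$, which proves (\ref{eq:alpha}).

\emph{Independent inputs:} We apply (\ref{eq:chainup}) for each $\mc B$. Fix a position $u$ and a value $z_{-u}$. For $u\notin\mc B$, membership of $j$ in $g_{\mc B}(z)$ can depend on $z_u$ only if $w_j$ agrees with $z_{-u}$ in exactly $\tau$ positions, and these positions include $\mc B$. Fewer than $\Delta$ indices meet the first condition, which does not involve $\mc B$. Each of them meets the second with probability $\binom\tau b/\binom\Delta b$, and then contributes at most one bit to $H(g_{\mc B}(Z)|Z_{-u}=z_{-u})$. Averaging over $z_{-u}$ and summing over $u$ gives
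\[
H(g_{\mc B}(Z)|Z_{\mc B},\mc B)\le\Delta^2\binom\tau b\Big/\binom\Delta b.
\]
Finally, $\binom\Delta b\ge2^\Delta/\Delta$ and
\[
\binom\tau b\le\binom{\Delta}{\tau-b}\le\Delta^4\binom{\Delta}{\lfloor\gamma\Delta\rfloor}\le\Delta^42^{h(\gamma)\Delta},
\]
which proves (\ref{eq:beta}).
\end{IEEEproof}

In the second step, the identity of an active receiver must reveal nothing about which of its inputs are shared. Otherwise a product pmf could hold those inputs fixed and vary the others. We arrange this by indexing the transmitters as in the long code \cite{Bellare98}.

\begin{lemma}\label{lem:share}
Suppose that (\ref{eq:alpha}) and (\ref{eq:beta}) hold for some $\Delta$, $q$, $\mc B$, $g_{\mc B}$, $p$, $\alpha$, and $\beta$. For every $k\ge1$ and $\delta>0$ there is a $(k,\Delta)$-hop with
\[
\Hc\ge k\alpha-\delta,\qquad \Hi\le k\beta+\Delta\log q.
\]
\end{lemma}
\begin{IEEEproof}
Given $\mc B$, define random vectors $X^{(1)},\ldots,X^{(k)}$ in $[q]^\Delta$ as follows. Draw their common restriction to $\mc B$ from the marginal of $p$. Then complete them conditionally independently according to $p$. Each $X^{(j)}$ has pmf $p$ for every value of $\mc B$.

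\emph{Nodes:} Let $\ell$ be a large integer. There is a transmitter $(i,a)$ for each $i\in[\Delta]$ and $a\in[q]^\ell$. There is a receiver $(j,A)$ for each $j\in[k]$ and each matrix $A\in[q]^{\Delta\times\ell}$. Its $i$th neighbor is $(i,A_i)$, where $A_i$ is the $i$th row of $A$.

\emph{State:} The state is $(\mc B,A^{(1)},\ldots,A^{(k)})$. Given $\mc B$, the $l$th columns of the $k$ matrices are distributed as $(X^{(1)},\ldots,X^{(k)})$, independently for $l\in[\ell]$. The active receivers are $(j,A^{(j)})$, $j\in[k]$, and each observes $g_{\mc B}$ of its inputs. The $k$ matrices have the same rows in $\mc B$, so the active receivers share their neighbors in these positions. Moreover, each single matrix $A^{(j)}$ is independent of $\mc B$.

\emph{Correlated inputs:} Choose $l$ uniformly from $[\ell]$, and let every transmitter $(i,a)$ send $a_l$. Given the state, the inputs of the active receivers are jointly distributed according to the empirical pmf of the $\ell$ tuples of columns. By the law of large numbers and the continuity of entropy, as $\ell\to\infty$,
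\[
H(Y|S)\to H\big(g_{\mc B}(X^{(1)}),\ldots,g_{\mc B}(X^{(k)})\,\big|\,\mc B\big).
\]
Given also the common restriction to $\mc B$, these $k$ variables are independent. By (\ref{eq:alpha}), the limit is at least $k\alpha$.

\emph{Independent inputs:} Fix a product pmf on the transmitters. Let $T$ be the vector of shared inputs, and let $Y^{(j)}$ be the observation of the $j$th active receiver. Then
\[
H(Y|S)\le\Delta\log q+\sum_{j=1}^kH(Y^{(j)}|T,\mc B,A^{(j)}).
\]
Given $A^{(j)}$, this receiver has a fixed list of $\Delta$ distinct neighbors. Their inputs have a product pmf and are independent of $\mc B$, and $\mc B$ retains its original distribution. By (\ref{eq:beta}), each term in the sum is at most $\beta$.
\end{IEEEproof}

Letting $k\to\infty$ gives gap at least $\alpha/\beta$. Lemma \ref{lem:list} and Example \ref{ex:diamond} now prove (\ref{eq:deglow}). Since $1-h(1/8)>0.45$, they also give gap $c\,2^{\Delta/20}\log q$ for $q\ge256$.

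For $q<256$ we may assume $\Delta\ge88$, by Example \ref{ex:diamond}. Apply Lemma \ref{lem:list} with $\lfloor\Delta/8\rfloor$ inputs and alphabet size $256$, and split each input into eight binary inputs. The set $\mc B$ becomes a union of groups of eight. A product pmf on the bits is a product pmf on the groups, so (\ref{eq:alpha}) and (\ref{eq:beta}) still hold. Lemma \ref{lem:share} then gives binary networks with gap at least $8\Delta^{-7}2^{0.45\lfloor\Delta/8\rfloor}$. This is at least $c\,2^{\Delta/20}\log q$ because $0.45/8>1/20$.

\subsection{The gap in Theorem \ref{th:size}}
By Example \ref{ex:diamond} we may assume $N\ge34$. Let $m$ be the largest multiple of $16$ with $2m+2\le N$, and let $r=m/16$. The Gilbert--Varshamov construction gives a code $\mc C\subset[q]^m$ with minimum Hamming distance greater than $2r$ and
\[
|\mc C|\ge q^{7m/8}2^{-mh(1/8)}\ge q^{0.3m}.
\]
Take $2m$ transmitters and one receiver, and let $S$ be uniform on $\{0,\ldots,r-1\}$. For $w\in\mc C$, let $D_w$ be the Hamming distance from the input to the repeated word $(w,w)$. The receiver observes $w$ if $D_w\le S$, and an erasure if there is no such $w$. Sending a uniformly chosen $(w,w)$ shows that $\Hc\ge0.3m\log q$.

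Now let the inputs be independent. The observation is determined by the indicators of the events $\{D_w\le S\}$, so
\begin{align}
H(Y|S)\le\frac1r\sum_{s=0}^{r-1}\sum_{w\in\mc C}h(P\{D_w\le s\}). \label{eq:balls}
\end{align}
Let $a_w=P\{D_w<r\}$. Let $a'_w$ and $a''_w$ be the probabilities that the first and the second half of the input, respectively, are at distance less than $r$ from $w$. These balls are disjoint for different $w$, and the halves are independent. By the Cauchy--Schwarz inequality,
\[
\sum_w\sqrt{a_w}\le\sum_w\sqrt{a'_wa''_w}\le1.
\]
Let $w^*$ minimize $E[D_w]$. For $w\ne w^*$ we have $D_w+D_{w^*}\ge4r$, and hence $E[D_w]\ge2r$. Since $D_w$ is a sum of $2m$ independent indicators, Hoeffding's inequality gives $a_w\le e^{-r^2/m}=e^{-m/256}$. Using $h(a)\le a\log(e/a)\le3a^{3/4}$, the words $w\ne w^*$ contribute at most
\[
3\sum_{w\ne w^*}a_w^{3/4}\le3e^{-m/1024}
\]
to (\ref{eq:balls}). For $w^*$, one of $P\{D_{w^*}\le s\}$ and its complement is at most $e^{-(s-E[D_{w^*}])^2/m}$. Its contribution is thus at most
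\[
\frac3r\sum_{s\in\mathbb Z}e^{-3(s-E[D_{w^*}])^2/(4m)}=O(m^{-1/2}).
\]
Therefore $\Hi=O(m^{-1/2})$ uniformly in $q$, and $\Hc/\Hi\ge cN^{3/2}\log q$. The network of Lemma \ref{lem:embed} has $2m+2\le N$ nodes, as required.

\section{Arbitrary Networks}\label{sec:arbitrary}
Throughout this section, $p$ is a pmf that attains $\Cu$. We use it to build product pmfs that serve all cuts and all states at once.

\subsection{Proof of (\ref{eq:degup})}
Draw $X\sim p$, and independently draw $X'$ uniformly from $\prod_u\mc X_u$. Let $\mu$ be the uniform pmf on the box $\prod_u\{X_u,X'_u\}$. This random product pmf depends on neither the cut nor the state.

Fix $\mc U$ and $s$, and write $F=F_{\mc U,s}$. Let $\mc J$ be the set of $u\in\mc U$ such that $F$ distinguishes two points of the box that differ only in coordinate $u$. Fix the box and let $Z\sim\mu$. For $u\in\mc J$, there are a node $v\in\mc U^c$ and a setting of its other inputs, of probability at least $2^{-(\Delta-1)}$, under which $f_v$ reveals the fair bit $Z_u$. By (\ref{eq:chainlow}),
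\begin{align}
H(F(Z)|Z_{\mc U^c})\ge\frac{|\mc J|}{\Delta2^{\Delta-1}}. \label{eq:box}
\end{align}
We claim that
\begin{align}
H(F(X)|X_{\mc U^c})\le2(\log q)E|\mc J|. \label{eq:scan}
\end{align}

Start from the vector $X$ and visit the nodes of $\mc U$ in a fixed order. At node $u$, replace the current coordinate $X_u$ by $X'_u$ if this leaves the value of $F$ unchanged. Otherwise \emph{reject} the replacement. The vector stays in the box, so a rejection at $u$ implies $u\in\mc J$. The final vector $W$ satisfies $F(W)=F(X)$ and $W_{\mc U^c}=X_{\mc U^c}$. Writing $W_{<u}$ for the coordinates visited before $u$, we obtain
\begin{align*}
H(F(X)|X_{\mc U^c})&\le I(X;W_{\mc U}|X_{\mc U^c})\\
&\le\sum_{u\in\mc U}\big(\log|\mc X_u|-H(W_u|X,W_{<u})\big).
\end{align*}
The pair $(X,W_{<u})$ determines the set of symbols that would be rejected at $u$. Suppose this set has $r$ elements. As $X'_u$ is uniform and independent of the pair, $W_u$ equals $X_u$ with probability $(r+1)/|\mc X_u|$, and equals each other accepted symbol with probability $1/|\mc X_u|$. Its entropy falls short of $\log|\mc X_u|$ by
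\[
\frac{r+1}{|\mc X_u|}\log(r+1)\le2(\log q)\frac{r}{|\mc X_u|}.
\]
Since $r/|\mc X_u|$ is the conditional probability of a rejection, (\ref{eq:scan}) follows.

Combining (\ref{eq:box}) and (\ref{eq:scan}) and averaging over $s$ gives $\Gamma_p(\mc U)\le\Delta2^\Delta(\log q)E[\Gamma_\mu(\mc U)]$ for every cut. This proves (\ref{eq:degup}).

\subsection{Reduction to nested cuts}
From here on the network is unicast. The next lemma rests on the submodularity of cut values under independent inputs, which was used for relay networks in \cite{Parvaresh14}.

\begin{lemma}\label{lem:nested}
There are numbers $\theta_v\in[0,1]$ such that $\mc U_t=\{v:\theta_v\le t\}$ is a cut for every $t\in[0,1)$, and
\begin{align}
\int_0^1\Gamma_\mu(\mc U_t)\,dt\le\Cl\quad\text{for every product pmf }\mu. \label{eq:nested}
\end{align}
\end{lemma}
\begin{IEEEproof}
By the minimax theorem, there is a random cut $\mc U$ with $E[\Gamma_\mu(\mc U)]\le\Cl$ for every $\mu$. Let $\theta_v=P\{v\notin\mc U\}$. This is $0$ at the source and $1$ at the destination. The set function
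\[
\Gamma_\mu(\mc U)=H(X_{\mc U^c},Y_{\mc U^c}|S)-\sum_{v\in\mc U^c}H(X_v)
\]
is submodular. Among random sets with given marginals, the expectation of a submodular function is minimized by the nested one \cite{Lovasz83}. Here the nested set is $\mc U_t$ with $t$ uniform.
\end{IEEEproof}

Since $\Cu\le\int_0^1\Gamma_p(\mc U_t)\,dt$, it remains to bound this integral.

\subsection{Proof of (\ref{eq:sizeup})}
Number the nodes so that $\theta_1\le\cdots\le\theta_N$, and write $X_{>u}=(X_{u+1},\ldots,X_N)$. By the chain rule,
\begin{align}
\int_0^1\Gamma_p(\mc U_t)\,dt=\sum_{u=1}^N\int_{\theta_u}^1I(X_u;Y_{\mc U_t^c}|X_{>u},S)\,dt. \label{eq:split}
\end{align}
Fix $u$ and condition on a value $x_{>u}$. Let $X$ follow the conditional pmf. Independently, draw $X'_u$ uniformly from the support of $X_u$, and draw the rest of $X'$ from $p$ given $X'_u$ and $x_{>u}$.

Fix $t$ and $s$, and put $F=F_{\mc U_t,s}$. Let $P_a$ be the pmf of $F(X)$ given $X_u=a$, and let $Q$ be the pmf of $F(X')$. Then $P_a\le qQ$. By convexity, $y\log y\le2(\log q)(y-1)^+$ on $[0,q]$. This gives the reverse Pinsker inequality $D(P_a\|Q)\le2(\log q)\,d_{\mathrm{TV}}(P_a,Q)$; see \cite{Verdu14}. Hence
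\begin{align*}
I(X_u;F(X))&\le\sum_aP\{X_u=a\}D(P_a\|Q)\\
&\le2(\log q)P\{F(X)\ne F(X')\}.
\end{align*}
The law of $(X,X')$ does not depend on $t$ or $s$. Thus (\ref{eq:split}) gives
\begin{align}
\Cu\le2N(\log q)\max_{u,x,x'}\Lambda_u(x,x'), \label{eq:pairs}
\end{align}
where the maximum is subject to $x_{>u}=x'_{>u}$, and
\[
\Lambda_u(x,x')=\int_{\theta_u}^1P\{F_{\mc U_t,S}(x)\ne F_{\mc U_t,S}(x')\}\,dt.
\]

We bound $\Lambda_u$ by a Cram\'er--Rao argument. For $\phi\in[0,\pi/2]$, let $Z\sim\mu_\phi$ take each coordinate independently from $x'$ with probability $\sin^2\phi$, and from $x$ otherwise. Each coordinate carries Fisher information at most $4$ about $\phi$. Suppose $F(x)\ne F(x')$, and let $a(\phi)=P\{F(Z)\ne F(x)\}$. This function goes from $0$ to $1$, and the Cauchy--Schwarz inequality gives $|a'|\le2\sqrt{Na(1-a)}$. Therefore
\[
H(F(Z))\ge h(a)\ge4a(1-a)\ge\frac{2|a'|\sqrt{a(1-a)}}{\sqrt N}.
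\]
Since $\int_0^1\sqrt{a(1-a)}\,da=\pi/8$, the average of $H(F(Z))$ over a uniform $\phi$ is at least $1/(2\sqrt N)$.

For $t\ge\theta_u$, the inputs in $\mc U_t^c$ are constant under $\mu_\phi$, so $\Gamma_{\mu_\phi}(\mc U_t)=H(F_{\mc U_t,S}(Z)|S)$. Averaging (\ref{eq:nested}) over $\phi$ gives $\Lambda_u(x,x')\le2\sqrt N\,\Cl$. With (\ref{eq:pairs}), this proves (\ref{eq:sizeup}).

\subsection{Proof of Theorem \ref{th:nostate}}
We drop $s$ from the notation. For the factor $2N$, consider $u,x,x'$ in (\ref{eq:pairs}) with $\Lambda_u(x,x')>0$. Let $v$ be the last node with $f_v(x)\ne f_v(x')$, so that $\Lambda_u(x,x')=\theta_v-\theta_u$. Move from $x$ to $x'$ one coordinate at a time. Some step changes $f_v$, and the coordinate it changes has index at most $u$. The uniform pmf on the two ends of this step is a product pmf with $\Gamma_\mu(\mc U_t)=1$ for $\theta_u\le t<\theta_v$. By (\ref{eq:nested}), $\Lambda_u(x,x')\le\Cl$, and (\ref{eq:pairs}) gives the claim.

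For the factor $5\Delta^3$, we adapt Nisan's construction of certificates from sensitive blocks \cite{Nisan91} to nested cuts.

\emph{Blocks:} Fix an input $x$. A block is a triple $(\mc P,z,v)$ such that $z$ differs from $x$ exactly on $\mc P$, $f_v(z)\ne f_v(x)$, and no change of $x$ on a proper subset of $\mc P$ alters $f_v$. In particular, $\emptyset\ne\mc P\subseteq\mc N_v$. Go through all blocks in order of nonincreasing $\theta_v$, and keep a block if its set $\mc P$ is disjoint from those already kept. Denote the kept blocks by $(\mc P_j,z^{(j)},v_j)$, and let $u_j$ minimize $\theta_u$ over $\mc P_j$. Let $n_t(x)$ be the number of $j$ with $\theta_{u_j}\le t<\theta_{v_j}$. We claim that
\begin{align}
\int_0^1n_t(x)\,dt\le2\Delta\,\Cl. \label{eq:blocks}
\end{align}

Draw an arc from $j$ to $j'\ne j$ if $\mc P_{j'}$ meets $\mc N_{v_j}$. The out-degrees are at most $\Delta-1$, so every subgraph has a vertex of total degree at most $2\Delta-2$. The graph can therefore be properly colored with $2\Delta$ colors. For one color class, define a product pmf as follows. Start from $x$, substitute $z^{(j)}$ on $\mc P_j$ for each $j$ in the class, and restore each coordinate $u_j$ to $x_{u_j}$ independently with probability $1/2$. No other block of the class meets $\mc N_{v_j}$, and $\mc P_j$ is minimal, so $Y_{v_j}$ reveals the fair bit at $u_j$. Hence $\Gamma_\mu(\mc U_t)$ is at least the contribution of this class to $n_t(x)$. Summing (\ref{eq:nested}) over the classes proves (\ref{eq:blocks}).

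\emph{Certificates:} Let
\[
\mc K_t(x)=\mc U_t\cap\bigcup_{j:\,\theta_{v_j}>t}\mc P_j,
\]
so that $|\mc K_t(x)|\le\Delta n_t(x)$. If $\tilde x$ agrees with $x$ on $\mc K_t(x)\cup\mc U_t^c$, then $F_{\mc U_t}(\tilde x)=F_{\mc U_t}(x)$. Indeed, otherwise there would be a block $(\mc P,z,v)$ with $\theta_v>t$ and $\mc P\subseteq\mc U_t\setminus\mc K_t(x)$. By the selection rule, $\mc P$ meets some kept $\mc P_j$ with $\theta_{v_j}\ge\theta_v$. A common element would lie in $\mc K_t(x)$, a contradiction.

\emph{Entropy of a certificate:} Let $\mc J_t$ be the set of $u\in\mc U_t$ on which $F_{\mc U_t}$ depends. By minimality of blocks, $\mc K_t(x)\subseteq\mc J_t$. For $X\sim p$ and $u\in\mc J_t$, let $T_u=X_u$ if $u\in\mc K_t(X)$, and $T_u=*$ otherwise. These variables and $X_{\mc U_t^c}$ determine $F_{\mc U_t}(X)$. Bound $H(T_u)$ by the cross entropy with the pmf proportional to $1$ at $*$ and to $q^{-\Delta-1}$ at each symbol. This gives
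\[
H(T_u)\le(\Delta+1)(\log q)P\{u\in\mc K_t(X)\}+2q^{-\Delta}.
\]
Let $\mu_0$ be the uniform input pmf. A nonconstant function of a uniform variable on at most $q$ symbols has entropy at least $h(1/q)\ge2/q$. Each setting of the other inputs of a node has probability at least $q^{-(\Delta-1)}$. So (\ref{eq:chainlow}) gives $2q^{-\Delta}|\mc J_t|\le\Delta\Gamma_{\mu_0}(\mc U_t)$. Summing over $u\in\mc J_t$,
\[
\Gamma_p(\mc U_t)\le\Delta(\Delta+1)(\log q)E[n_t(X)]+\Delta\Gamma_{\mu_0}(\mc U_t).
\]
Integrating over $t$ and using (\ref{eq:nested}) and (\ref{eq:blocks}), we conclude that
\[
\Cu\le\big(2\Delta^2(\Delta+1)\log q+\Delta\big)\Cl\le5\Delta^3(\log q)\,\Cl.
\]

\end{document}
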